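# PAIRWISE NOISE NEARLY RESTORES THE MIXABILITY OF FOLLOW-THE-PERTURBED-LEADER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Follow-the-perturbed-leader and perturb-and-MAP replace a sample of exponential weights by one optimizer call on a randomly perturbed objective. On $n$ binary variables, the usual Gumbel noise raises the regret against a mixable loss from order $n$ to order $n^2$. We show that nearly all of this increase comes from perturbing the variables one at a time. There is a random quadratic polynomial for which the perturbed leader has regret $O(n\log^3 n)$ at every horizon, against arbitrary losses, still with one call per sample. On every product decision set $V$, and on permutations, pairwise noise comes within a factor $O((\log\log|V|)^3)$ of exponential weights. A logarithm is necessary: every pairwise noise has regret $\Omega(n\log n)$. Attractive, planar and bounded-treewidth noise stays at $\Omega(n^2)$, and noise with symmetrically distributed couplings at $\Omega(n^{3/2})$.

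## 1 INTRODUCTION

Exponential weights over a finite set $V$ has regret at most $\log|V|/\eta$ against an $\eta$-mixable loss, however long the game lasts (Vovk, 1998). When $V$ is exponentially large, the generic substitute is to add noise to the cumulative losses and call an optimizer. This is follow-the-perturbed-leader in online learning (Hannan, 1957; Kalai & Vempala, 2005) and perturb-and-MAP in structured prediction (Papandreou & Yuille, 2011; Hazan & Jaakkola, 2012). The optimizer has to accept the noise as part of its objective, so the noise must have low order.

Anonymous (2026) computed the cost of the standard choice, one Gumbel per variable-value pair. On a product set the learning rate must be divided by the fractional certificate complexity of what the loss reads, which that paper interprets as the cost of a single call. For a loss that reads all $n$ variables the regret becomes $n\log|V|/\eta$. The same factor appears for bounded losses, where the known one-call bounds on $\{0,1\}^n$ have order $n\sqrt T$ instead of $\sqrt{nT}$ (Dudík et al., 2020; Wang et al., 2022; Block & Shetty, 2025).

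Solvers for pairwise Markov random fields, binary quadratic programs and constrained least squares accept more than unary terms. We ask: can noise of bounded order recover the guarantee of exponential weights? There is a reason to doubt it. Changing one variable affects only an $O(1/n)$ fraction of the features of any fixed order, so neighboring actions receive almost the same noise. Nevertheless order two is enough, up to logarithmic factors, and order one is not.

### 1.1 Our Results

We measure a noise by its *price*, the product of its temperature and its potential range. For every noise law, the price divided by $\eta$ is exactly the worst-case regret at the best constant step (Proposition 1). Exponential weights has price $\log|V|$. Unary Gumbel noise on a product of $n$ variables has price $n\log|V|$.

The main result is a pairwise noise of price $O(s\log N\log^2 s)$ on every set of binary vectors of length $N$ with at most $s$ ones (Theorem 2). Its law depends only on $N$ and $s$, and it uses no auxiliary variables. The losses and base scores are arbitrary functions of the action. On products and on permutations the price is $O(\log|V|\,(\log\log|V|)^3)$ (Corollary 1). On the cube, the factor lost against exponential weights thus falls from $n$ to $O(\log^3 n)$. For bounded losses, one call per round gives regret $O(\sqrt{nT\log^3n})$, which is minimax optimal up to the logarithms (Corollary 2).

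The lower bounds are on the cube and allow any dependence among the terms of the noise. Every pairwise noise has price at least $\frac14 n\log(n/e)$ (Theorem 3), so the best factor is $(\log n)^{\Theta(1)}$. We do not determine the exponent, which lies between one and three. If the interaction graph has maximum degree $d$, the best price is $n^2/(d+1)$ up to a factor $O(\log^3(d+2))$. Attractive, planar or bounded-treewidth noise has price $\Omega(n^2)$. Symmetric couplings, such as those from one Gumbel per pair of values, force $\Omega(n^{3/2})$ (Theorem 4).

The noise is a sum of negative squares of random affine functions. One square, supported on a set $S$ of coordinates, separates the winner at constant cost from every action that differs from it on an odd number of those coordinates (Theorem 1). It therefore does the work of noise on the parity of $S$, a polynomial of degree $|S|$. The square can be as negative as $-|S|^2$, but the regret pays only for its mean, which has order $|S|$. Hashing the coordinates at every dyadic scale then separates all pairs of actions. Section 2 defines the price, Section 3 builds the noise, and Section 4 gives the lower bounds. Complete proofs are in Appendices A to D.

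### 1.2 Related Work

The closest work is Anonymous (2026). We take from it the temperature, the mix-loss game, and the argument that turns a bound on the growth of winning probabilities into mixability (our Lemma A.1). Bounding that growth by shifting the noise in favor of the winner is a technique used there and earlier by Neel et al. (2019) and Wang et al. (2022).

An unperturbed optimizer does not suffice for efficient online learning (Hazan & Koren, 2016). The positive results put independent noise on features that separate the actions (Syrgkanis et al., 2016; Dudík et al., 2020; Wang et al., 2022). Block & Shetty (2025) obtain $\tilde O(\sqrt{T\log|V|}/\rho+\log|V|/\rho^2)$ from features in $[-1,1]$ whose mean squared difference between any two actions is at least $\rho^2$. Quadratic features do not improve the order of this bound. A quadratic from the cube to $[-1,1]$ has mean squared difference at most $8/n$ across a random edge, so $\rho^2\le 8/n$.

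Random parity constraints isolate solutions and reduce counting to optimization (Valiant & Vazirani, 1986; Ermon et al., 2013). An optimizer that accepts long parities, directly or through auxiliary variables, can be given noise on a good error-correcting code, and the earlier theory then applies. Our result concerns optimizers that accept only pairwise terms in the original variables. Its combinatorial parts are standard: signed hashing (Charikar et al., 2002), unique-neighbor expansion (Sipser & Spielman, 1996), and one layer of parity checks per range of distances (Gál et al., 2013).

Quadratic terms also occur in private optimization. Neel et al. (2020) normalize the actions so that shifting linear noise penalizes squared distance from the winner. Cortild & Cartis (2026) use the curvature of a random quadratic to obtain approximate privacy in continuous empirical risk minimization.

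## 2 Setting

This section extends the framework of Anonymous (2026) from Gumbel noise to arbitrary noise. A *decision set* is a finite set $V\subseteq D_1\times\dots\times D_n$ with at least two elements, called *actions*. We write $\Delta(u,v):=\{i:u_i\ne v_i\}$. The standard basis vectors of $\mathbb R^V$ are $e_v$, and $\mathbf 1$ is their sum.

**Definition 1 (noise).** A *noise* is a random function $\Xi\colon V\to\mathbb R$ with integrable values. It is *pairwise* if it has the form $\Xi(v)=\sum_{i\le j}\xi_{ij}(v_i,v_j)$, and *unary* if only the terms with $i=j$ occur. The terms need not be independent. At scores $x\in\mathbb R^V$ the *winner* maximizes $x_v+\Xi(v)$, with ties broken in a fixed order. Its distribution is $p(x)$, and the *potential* is $A(x):=\mathbb E\max_v\{x_v+\Xi(v)\}$.

**Definition 2 (price).** A constant $\kappa>0$ is *admissible* if

$$A(x+g)-A(x)\le\frac1\kappa\log\sum_v p_v(x)e^{\kappa g_v}\qquad\text{for all }x,g\in\mathbb R^V.\tag{1}$$

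The *temperature* $\kappa^*$ is the infimum of the admissible constants. The *potential range* is $\Gamma:=\mathbb E\max_v\Xi(v)-\min_v\mathbb E\,\Xi(v)$. The *price* is $\Pi:=\kappa^*\Gamma$, with $\Pi:=\infty$ if no constant is admissible.

Rescaling the noise changes $\kappa^*$ and $\Gamma$ by reciprocal factors, so only their product can be compared across noises.

The game has a base score $\theta\in\mathbb R^V$, a rate $\eta>0$ and a step $\alpha>0$. The scores start at $x_1=\theta$. In round $t$ the adversary picks $\ell_t\in[0,\infty)^V$, the learner pays the mix loss

$$m_t:=-\frac1\eta\log\sum_vp_v(x_t)e^{-\eta\ell_t(v)},$$

and $x_{t+1}=x_t-\alpha\ell_t$. For an $\eta$-mixable loss, $p(x_t)$ determines a prediction whose loss is at most $m_t$ (Vovk, 1998). The regret is $R_T:=\sum_{t\le T}m_t-\min_v\sum_{t\le T}\ell_t(v)$. Losses that read only part of the action are a special case.

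**Proposition 1 (the price is the regret).** *Let $\Xi$ be any noise.*

(a) *If $\eta/\alpha$ is admissible, then $\sum_{t\le T}(m_t-\ell_t(v))\le(\Gamma+\max_u\theta_u-\theta_v)/\alpha$ for every action $v$, loss sequence and horizon.*

(b) *At $\theta=0$, the supremum of $R_T$ over loss sequences and horizons is $\Gamma/\alpha$ if $\eta/\alpha$ is admissible, and infinite otherwise. Its infimum over $\alpha$ is therefore $\Pi/\eta$.*

Part (a) is the usual telescoping of the potential. For (b), an adversary that uses very small losses makes the learner pay the entire drop in potential. Any violation of (1) can then be repeated indefinitely (Appendix A).

## 3 Sums of Random Squares

This section constructs the noise. Let $V\subseteq\{0,1\}^N$, and write $v(S):=\sum_{i\in S}v_i$.

**Definition 3 (random square).** The *random square* with support $S\subseteq[N]$ and width $w>0$ is

$$\xi(v):=-\lambda\Big(\sum_{i\in S}\sigma_iv_i-b\Big)^2.$$

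Here the $\sigma_i$ are uniform signs, $b$ is a centered Gaussian of variance $w$, and $\lambda$ has density $2\lambda^{-3}$ on $[1,\infty)$. All are independent.

**Definition 4 (parity certificate).** Given supports $S_j$ and widths $w_j$, a *parity certificate* at $v$ is a vector $z\ge0$ such that

$$\sum_{j:\ |S_j\cap\Delta(u,v)|\text{ odd}}z_j\ge1\qquad\text{for every action }u\ne v.$$

Its *cost* is $\sum_jz_j\,(1+v(S_j)/w_j)$.

**Theorem 1 (squares act as parities).** *Let $\Xi$ be a finite sum of independent random squares with supports $S_j$ and widths $w_j$. Suppose every action has a parity certificate of cost at most $W$.*

(a) *The winner is almost surely unique, and $p_v(x+\tau e_v)\le e^{4W\tau}p_v(x)$ for all $x$, $v$ and $\tau\ge0$.*

(b) *The constant $8W$ is admissible, and $\Gamma\le2\max_v\sum_j(v(S_j)+w_j)$.*

The proof uses two transports of a single square. Write $X_u:=\sum_{i\in S}\sigma_iu_i$. The first transport raises $\lambda$ by $t$ and moves $b$ so that $\lambda(X_v-b)$ stays fixed. Every action $u$ then loses $t(X_u-X_v)^2$ relative to $v$. This is at least $t$ when $X_u-X_v$ is odd.

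The cost of that transport grows with $X_v(X_v-b)$. For fixed signs this quantity is very large for some actions, and conditioning on a rare win of $v$ might favor such signs. The second transport rules this out. It flips one sign so as to shrink $|X_v-b|$ and raises $\lambda$ in inverse proportion, and $v$ remains a winner. As a result, each sign contributes only a constant to the conditional mean of $X_v(X_v-b)/\lambda$, however rare the win (Appendix B).

It remains to choose the supports. Suppose every action has at most $s$ ones, and set

$$L:=\lceil\log_2s\rceil+2,\qquad Q:=\lceil4\log_2(4N)\rceil.$$

For each scale $k\in\{1,2,4,\dots,2^{L-1}\}$, take $Q$ partitions of $[N]$ into $16k$ buckets, some possibly empty. Call the partitions *good* if, at every scale $k$, each set $\Delta\subseteq[N]$ with $k/2<|\Delta|\le k$ meets at least $Qk/4$ of that scale's buckets in exactly one element. Uniformly random partitions are good with probability at least $2/3$ (Lemma C.1). Fix good partitions once, and give each bucket of scale $k$ an independent random square of width $s/(16k)$.

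**Theorem 2 (the price of pairwise noise).** *Let $V\subseteq\{0,1\}^N$ have at most $s$ ones per action. The sum of these squares, fewer than $128sQ$ in number, is a pairwise noise for which $1024L$ is admissible and $\Gamma\le4sLQ$. Its price is at most*

$$\bar\Pi:=4096\,sL^2Q=O\big(s\log(2N)\log^2(2s)\big).$$

Scale $k$ separates the actions at distance about $k$. It adds a constant to the cost of the certificate and $O(sQ)$ to the range (Appendix C). We have not optimized the constants. General variables are handled by writing their values in binary.

**Corollary 1 (products and permutations).** *Every decision set has a pairwise noise of price $O(B\log^3(2B))$, where $B:=\sum_i\lceil\log_2|D_i|\rceil$. On product decision sets, and on the permutations of $[n]$, one has $B=O(\log|V|)$.*

The mix loss refers to the whole distribution $p(x_t)$. The next two guarantees need only one sample from it.

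**Corollary 2 (one call).** *Let $\Xi$ be the noise of Theorem 2.*

(a) *For losses in $[0,1]$, base score $0$ and a step tuned to $T$, playing one freshly drawn winner per round has expected regret at most $\sqrt{\bar\Pi T/2}$.*

(b) *Let $f\in\mathbb R^V$ change by at most one in each entry between neighboring datasets. The winner at scores $\varepsilon f/(1024L)$ is $\varepsilon$-differentially private, and its expected value of $f$ is at least $\max_vf_v-\bar\Pi/\varepsilon$.*

On the cube these bounds are $O(\sqrt{nT\log^3n})$ and $O(n\log^3n/\varepsilon)$. The corresponding bounds for unary noise have order $n\sqrt T$ (Dudík et al., 2020) and $n^2/\varepsilon$ (Neel et al., 2019).

For some classes the noise is just additional training data. Each square is the weighted square loss of the linear predictor $v$ on one synthetic example. For monotone conjunctions, let $v$ indicate the variables used. The example with zeros exactly at $i$ and $j$ receives the prediction $(1-v_i)(1-v_j)$. Up to a constant, every quadratic is therefore a weighted classification error on $\binom{n+1}2$ fixed examples. Corollary 2 then applies with the ordinary weighted risk minimizer for that class.

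## 4 General Pairwise Noise

This section shows what a pairwise noise of low price must look like. We take $V=\{-1,1\}^n$, on which every pairwise noise has the form

$$\Xi(v)=c+\sum_ih_iv_i+\sum_{i<j}J_{ij}v_iv_j.\tag{2}$$

The coefficients have an arbitrary integrable joint law. The *interaction graph*, which may be random, has an edge wherever $J_{ij}\neq0$.

**Theorem 3 (a logarithm is necessary).** *Every pairwise noise on the cube has $\Pi\ge\frac14n\log(n/e)$.*

At temperature $\kappa$, only about $e^{\kappa t}$ actions can lie within $t$ of the winner. The $n$ neighbors of the winner must therefore trail it by about $(\log n)/\kappa$ on average. For a quadratic, the expected sum of these gaps is at most $4\Gamma$ (Appendix D).

**Theorem 4 (restricted couplings).** *Let $\Xi$ be a pairwise noise on the cube.*

(a) *If the interaction graph has maximum degree at most $d$ almost surely, then $\Pi\ge n^2/(16(d+1))$. For every $0\le d<n$, some such noise has $\Pi=O(n^2\log^3(d+2)/(d+1))$.*

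(b) *If the interaction graph is $d$-degenerate almost surely, then $\Pi\ge n^2/(12(d+1)^2)$.*

(c) *If all $J_{ij}\ge0$ almost surely, then $\Pi\ge n^2/16$.*

(d) *If the arrays $J$ and $-J$ have the same law, then $\Pi\ge n^{3/2}/40$.*

With $d=0$, part (a) says that no unary noise improves on the Gumbel by more than a constant factor. A graph is $d$-degenerate if its vertices can be ordered so that each has at most $d$ earlier neighbors. Planar graphs are $5$-degenerate, and graphs of treewidth $d$ are $d$-degenerate. Parts (b) and (c) thus cover the structures behind the classical polynomial-time MAP algorithms, including graph cuts. Part (d) covers centered Gaussian couplings, and independent Gumbels on the value pairs of any set of edges.

All four lower bounds come from one inequality: the temperature times the expected $\ell_1$ norm of the coefficients is $\Omega(n^2)$ (Lemma D.1). Each hypothesis bounds that norm in terms of $\Gamma$. A negative square escapes, since it can have $n^2$ coefficients of unit size and range only $O(n)$.

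## 5 Conclusion

A single optimizer call per sample need not cost a factor $n$ in regret. With unary noise it does, whatever the law. With the best pairwise noise the factor lies between $\Omega(\log n)$ and $O(\log^3n)$, and the degree of the interaction graph interpolates between the two cases.

These are guarantees relative to an exact optimizer that accepts dense pairwise terms, a problem that is NP-hard in the worst case. Theorem 4 shows that the density cannot be avoided. Two questions remain open: the exact power of the logarithm, and whether symmetric couplings can attain price $n^{3/2}$.

## REFERENCES

Anonymous. The exact mixability of follow-the-perturbed-leader. Under review at ICLR 2027, 2026.

A. Block and A. Shetty. Small loss bounds for online learning separated function classes: A Gaussian process perspective, 2025. arXiv:2502.10292.

M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

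D. Cortild and C. Cartis. Quadratic objective perturbation: Curvature-based differential privacy, 2026. arXiv:2605.05905.

M. Dudík, N. Haghtalab, H. Luo, R. E. Schapire, V. Syrgkanis, and J. Wortman Vaughan. Oracle-efficient online learning and auction design. *Journal of the ACM*, 67(5), 2020.

S. Ermon, C. Gomes, A. Sabharwal, and B. Selman. Taming the curse of dimensionality: Discrete integration by hashing and optimization. In *ICML*, 2013.

A. Gál, K. A. Hansen, M. Koucký, P. Pudlák, and E. Viola. Tight bounds on computing error-correcting codes by bounded-depth circuits with arbitrary gates. *IEEE Transactions on Information Theory*, 59(10), 2013.

J. Hannan. Approximation to Bayes risk in repeated play. In *Contributions to the Theory of Games*, volume 3, 1957.

E. Hazan and T. Koren. The computational power of optimization in online learning. In *STOC*, 2016.

T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. In *ICML*, 2012.

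A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7(1), 1987.

S. Neel, A. Roth, and Z. S. Wu. How to use heuristics for differential privacy. In *FOCS*, 2019.

S. Neel, A. Roth, G. Vietri, and Z. S. Wu. Oracle efficient private non-convex optimization. In *ICML*, 2020.

G. Papandreou and A. L. Yuille. Perturb-and-MAP random fields. In *ICCV*, 2011.

M. Sipser and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42(6), 1996.

V. Syrgkanis, A. Krishnamurthy, and R. E. Schapire. Efficient algorithms for adversarial contextual learning. In *ICML*, 2016.

S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58, 1976.

L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

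V. G. Vizing. On an estimate of the chromatic class of a $p$-graph. *Diskretnyi Analiz*, 3, 1964.

V. Vovk. A game of prediction with expert advice. *Journal of Computer and System Sciences*, 56(2), 1998.

G. Wang, Z. Hu, V. Muthukumar, and J. Abernethy. Adaptive oracle-efficient online learning. In *NeurIPS*, 2022.

## A The Price and the Growth Criterion

This appendix proves Proposition 1 and the criterion behind the upper bounds. The winner at $x$ is a candidate at $x+g$, so

$$A(x+g)\ge A(x)+\langle p(x),g\rangle.\tag{A.1}$$

*Proof of Proposition 1.* (a) Inequality (1) with $\kappa=\eta/\alpha$ and $g=-\alpha\ell_t$ gives $\alpha m_t\le A(x_t)-A(x_{t+1})$. Sum over $t$ and use

$$A(\theta)\le\max_u\theta_u+\mathbb E\max_u\Xi(u),\qquad A(x_{T+1})\ge\theta_v-\alpha\sum_{t\le T}\ell_t(v)+\mathbb E\,\Xi(v).$$

(b) For $x'\le x$, a *slow move* takes the scores from $x$ to $x'$ in $r$ equal rounds. Hoeffding's lemma gives $m_t\ge\langle p(x_t),\ell_t\rangle-\eta\|\ell_t\|_\infty^2/8$. With (A.1), the mix losses of the move satisfy

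$$\alpha\sum_t m_t\ge A(x)-A(x')-O(1/r).$$

Let $v$ minimize $\mathbb E\,\Xi(v)$, and move slowly from $0$ to $-\tau(\mathbf 1-e_v)$. The action $v$ has no loss, and the final potential tends to $\mathbb E\,\Xi(v)$ as $\tau\to\infty$. So the supremum of the regret is at least $\Gamma/\alpha$. With (a), this settles the admissible case.

Now suppose (1) fails by $\delta>0$ at some $x,g$ with $\kappa=\eta/\alpha$. Adding constants to $x$ and $g$ preserves the failure, so assume $x,g\le0$. The adversary first brings the scores to $x$. It then plays $-g/\alpha$, for which $\alpha m_t=A(x)-A(x+g)+\delta$. Next it moves slowly to $x+(\min_vg_v)\mathbf 1$, with error at most $\delta/2$.

During this cycle every action loses $-\min_vg_v/\alpha$, and the learner pays at least $\delta/(2\alpha)$ more. The scores are back at $x$ up to a constant, so the cycle can be repeated and the regret is unbounded. □

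The next lemma is the argument of Theorem 2(b) and Lemma A.1 of Anonymous (2026), adapted to arbitrary noise. Let $P_v(x)$ be the probability that $v$ is among the maximizers of $x+\Xi$.

**Lemma A.1 (growth bounds the temperature).** *Let $K>0$, and suppose $P_v(x+\tau e_v)\le e^{K\tau}P_v(x)$ for all $x$, $v$ and $\tau\ge0$. Then the winner is almost surely unique, $P_v=p_v$, and $2K$ is admissible.*

*Proof.* As $\tau\downarrow0$, the right side of $P_v(x)\le e^{K\tau}P_v(x-\tau e_v)$ tends to the probability that $v$ is the only maximizer. So ties for the maximum have probability zero. Hence $p$ is continuous by dominated convergence, and (A.1) gives $\nabla A=p$.

Convolve $A$ with a smooth, compactly supported probability density. Call the result $\tilde A$, its gradient $q$ and its Hessian $H$. Then $q$ is a probability vector and $\tilde A(x+t\mathbf 1)=\tilde A(x)+t$, so the rows of $H$ sum to zero. For $u\ne v$ we have $H_{uv}\le0$, because $p_u$ is nonincreasing in $x_v$. The growth bound survives convolution, so $H_{vv}\le Kq_v$. With $\bar g:=\langle q,g\rangle$ and $\kappa:=2K$,

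$$g^\top Hg=\sum_{\{u,v\}}(-H_{uv})(g_u-g_v)^2\le2\sum_vH_{vv}(g_v-\bar g)^2\le\kappa\,g^\top(\operatorname{diag}q-qq^\top)g.$$

On the positive orthant let $\Phi(\omega):=\exp(\kappa\tilde A(\kappa^{-1}\log\omega))$. This function is homogeneous of degree one, with $\partial_v\Phi=\Phi q_v/\omega_v$ and

$$\nabla^2\Phi=\frac\Phi\kappa\operatorname{diag}(\omega)^{-1}\big[H-\kappa(\operatorname{diag}q-qq^\top)\big]\operatorname{diag}(\omega)^{-1}\preceq0.$$

Concavity and homogeneity give $\Phi(\omega')\le\langle\nabla\Phi(\omega),\omega'\rangle$. At $\omega=e^{\kappa x}$ and $\omega'=e^{\kappa(x+g)}$ this is (1) for $\tilde A$ and $q$. Shrinking the kernel to a point gives (1) for $A$ and $p$. □

## B Proof of Theorem 1

Both lemmas concern one random square $\xi$ with support $S$ and width $w$, one action $v$, and arbitrary scores $x$. Put

$$X_u:=\sum_{i\in S}\sigma_iu_i,\qquad\rho:=X_v-b.$$

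Let $C(x)$ be the event that $v$ is among the maximizers of $x+\xi$.

**Lemma B.1 (flipping a sign).** *For every $i\in S$ with $v_i=1$,*

$$\mathbb E\big[\mathbb 1_{C(x)}\,\sigma_i\rho/\lambda\big]\le4\Pr[C(x)].$$

*Proof.* Condition on $b$ and all signs except $\sigma_i$, so that $\rho=a+\sigma_i$ for a constant $a$. Negating $b$ and all signs changes neither $\xi$ nor $\sigma_i\rho$, so we may assume $a\ge0$.

Let $I_\pm$ be the set of $\lambda\ge1$ for which $C(x)$ holds when $\sigma_i=\pm1$, and put $\nu_\pm:=\int_{I_\pm}2\lambda^{-4}\,d\lambda$. The conditional expectation equals $\frac12[(a+1)\nu_+-(a-1)\nu_-]$. Since $\lambda\ge1$, the conditional probability of $C(x)$ is at least $\frac12(\nu_++\nu_-)$. It therefore suffices to prove

$$(a-3)\nu_+\le(a+3)\nu_-.\tag{B.1}$$

This is immediate for $a\le3$. For $a>3$ set $r:=a+1$ and $q:=(a-1)/(a+1)\in(0,1)$. We claim that $\lambda\in I_+$ implies $\lambda/q\in I_-$.

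Let $r_u:=X_u-b$ be the residual of $u$ at $\sigma_i=1$. The lead $\xi(v)-\xi(u)$ is then $\lambda(r_u^2-r^2)$. Flip $\sigma_i$ and replace $\lambda$ by $\lambda/q$. The residual of $v$ becomes $qr$, and there are two cases.

- If $u_i=1$, the difference $\delta:=r_u-r$ is unchanged. The lead changes from $\lambda(\delta^2+2r\delta)$ to $\lambda(\delta^2/q+2r\delta)$.
- If $u_i=0$, the residual $r_u$ is unchanged. The lead changes from $\lambda(r_u^2-r^2)$ to $\lambda(r_u^2/q-qr^2)$.

No lead decreases, which proves the claim. A change of variables now gives $\nu_-\ge q^3\nu_+$. Finally,

$$(a+3)(a-1)^3-(a-3)(a+1)^3=16a\ge0,$$

so $(a+3)q^3\ge a-3$, and (B.1) follows. □

**Lemma B.2 (one square).** *Define $o\in\{0,1\}^V$ by $o_u=1$ exactly when $|S\cap\Delta(u,v)|$ is odd. Let $\gamma:=4(1+v(S)/w)$. For all $x$ and $t\ge0$,*

$$\Pr[C(x-to)]\le e^{\gamma t}\Pr[C(x)].$$

*Proof.* Use the coordinates $(\sigma,\lambda,y)$ with $y:=\lambda\rho$, and write $\delta_u:=X_u-X_v$. The event $C(x)$ is

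$$x_u-x_v\le\lambda\delta_u^2+2y\delta_u\qquad\text{for all }u.$$

Let $C_t$ be the event that these inequalities hold with $\lambda+t$ in place of $\lambda$, at the same $\sigma$ and $y$. Then $C_t\downarrow C(x)$ as $t\downarrow0$. If $o_u=1$, then $\delta_u$ is an odd integer. Hence $\delta_u^2\ge o_u$ for every $u$, and $C(x-to)\subseteq C_t$.

Given $\sigma$, the pair $(\lambda,y)$ has density

$$f(\lambda,y)=2\lambda^{-4}\,\varphi_w(X_v-y/\lambda)\quad\text{for }\lambda\ge1,$$

and $f=0$ for $\lambda<1$, where $\varphi_w$ is the density of $b$. For $\lambda>1$, using $b\rho=X_v\rho-\rho^2$,

$$-\partial_\lambda\log f=\frac4\lambda+\frac{b\rho}{w\lambda}\le\frac4\lambda+\frac{X_v\rho}{w\lambda}=:\psi.$$

The only jump of $f$ in $\lambda$ is upward, at $\lambda=1$. Therefore, with $\psi f:=0$ for $\lambda<1$,

$$f(\lambda-t,y)-f(\lambda,y)\le\int_0^t(\psi f)(\lambda-\zeta,y)\,d\zeta\qquad\text{for all }\lambda.$$

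Integrate over $C(x)$ and average over $\sigma$. Since $\mathbb E|\psi|<\infty$, Fubini's theorem gives

$$0\le\Pr[C(x-to)]-\Pr[C(x)]\le\Pr[C_t]-\Pr[C(x)]\le\int_0^t\mathbb E[\mathbb 1_{C_\zeta}\psi]\,d\zeta.\tag{B.2}$$

Now $X_v$ is the sum of the $v(S)$ signs covered by Lemma B.1, so $\mathbb E[\mathbb 1_{C(x)}\psi]\le\gamma\Pr[C(x)]$.

These bounds hold at every $x$, and in particular at $x-t_0o$. By (B.2), the function $F(t):=\Pr[C(x-to)]$ is Lipschitz with constant $\mathbb E|\psi|$. By dominated convergence, its upper right derivative at every $t_0$ is at most $\gamma F(t_0)$. Thus $e^{-\gamma t}F(t)$ is nonincreasing. □

*Proof of Theorem 1.* Fix $v$ and a parity certificate $z$ at $v$ of cost at most $W$. Let $o^j$ and $\gamma_j$ be the vector and the constant of Lemma B.2 for the $j$th square. Condition on the other squares and absorb them into the scores. The lemma then gives, after averaging,

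$$P_v(x-to^j)\le e^{\gamma_jt}P_v(x)\qquad\text{for all }x\text{ and }t\ge0.$$

The vector $\sum_jz_jo^j$ vanishes at $v$ and is at least one elsewhere. Applying the last bound once for each $j$,

$$P_v(x+\tau e_v)\le P_v\Big(x-\tau\sum_jz_jo^j\Big)\le e^{\tau\sum_jz_j\gamma_j}P_v(x)\le e^{4W\tau}P_v(x).$$

Lemma A.1 yields (a) and the admissibility of $8W$. For the range, $\Xi\le0$ and $\mathbb E\lambda=2$, so

$$\Gamma\le\max_v\mathbb E[-\Xi(v)]=2\max_v\sum_j(v(S_j)+w_j).\qquad\square$$

## C Proofs of Theorem 2 and Its Corollaries

We first check that good partitions exist, by the standard count for unique-neighbor expanders.

**Lemma C.1 (good partitions).** *If every partition places the coordinates in independent uniform buckets, the partitions are good with probability at least $2/3$.*

*Proof.* Fix a scale $k$ and a set $\Delta$ with $k/2<|\Delta|\le k$. Reveal its $M:=Q|\Delta|$ placements one at a time. A placement is a *collision* if its bucket already holds an element of $\Delta$. This has conditional probability at most $1/16$.

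The number $Z$ of collisions thus satisfies $\mathbb E\,4^Z\le(19/16)^M\le2^{M/4}$. By Markov's inequality,

$$\Pr[Z\ge M/4]\le2^{-M/4}\le(4N)^{-|\Delta|}.$$

A bucket with $j\ge2$ elements of $\Delta$ accounts for $j-1\ge j/2$ collisions. So if $Z<M/4$, at least $M-2Z>M/2>Qk/4$ buckets hold exactly one element.

Each size $j$ belongs to at most one scale, and there are at most $N^j$ sets of that size. The total failure probability is at most $\sum_{j\ge1}4^{-j}=1/3$. □

*Proof of Theorem 2.* Give every square of scale $k$ the weight $4/(Qk)$. Distinct actions have $1\le|\Delta(u,v)|\le2s\le2^{L-1}$. At the scale with $k/2<|\Delta(u,v)|\le k$, at least $Qk/4$ supports meet $\Delta(u,v)$ exactly once. The weights are therefore a parity certificate at every action.

Over the $16k$ buckets of one partition, $\sum_Sv(S)\le s$. With $w=s/(16k)$ this gives

$$\sum_S\big(1+v(S)/w\big)\le32k,\qquad\sum_S\big(v(S)+w\big)\le2s.$$

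Each scale has $Q$ partitions and so adds at most $128$ to the cost. Theorem 1 applies with $W=128L$, which makes $1024L$ admissible and gives $\Gamma\le4sLQ$. The number of squares is $16Q(2^L-1)<128sQ$. □

*Proof of Corollary 1.* Encode each $D_i$ injectively by $\lceil\log_2|D_i|\rceil$ bits, and apply Theorem 2 with $N=s=B$. A product of two bits depends on at most two of the original variables, so the noise is pairwise. On a product, $B\le2\log_2|V|$. On permutations, $B=n\lceil\log_2n\rceil=O(\log n!)$. □

*Proof of Corollary 2.* (a) For losses in $[0,1]$, Hoeffding's lemma gives $\langle p(x_t),\ell_t\rangle\le m_t+\eta/8$. With $\alpha=\eta/(1024L)$, Proposition 1(a) bounds the expected regret by $\bar\Pi/\eta+\eta T/8$. Take $\eta=\sqrt{8\bar\Pi/T}$.

(b) Monotonicity and Theorem 1(a) give

$$p_v(x')\le p_v\big(x+2\|x'-x\|_\infty e_v\big)\le e^{1024L\|x'-x\|_\infty}p_v(x),$$

which is the privacy claim. The winner $v^*$ satisfies $x_{v^*}\ge x_v+\Xi(v)-\max_u\Xi(u)$ for every $v$. Hence $\mathbb E\,x_{v^*}\ge\max_vx_v-\Gamma$. Multiply by $1024L/\varepsilon$. □

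## D Proofs for Section 4

Throughout, $\Xi$ has the form (2) and $\kappa$ is admissible. If no constant is admissible, the lower bounds are trivial. Let $\Xi_1$ and $\Xi_2$ be the linear and quadratic parts of $\Xi$, and put $M:=\max_v\Xi(v)-c$. Since $c$ is the average of $\Xi$ over the cube,

$$\mathbb EM\le\Gamma.\tag{D.1}$$

*Proof of Theorem 3.* Let $G_u:=\max_v\Xi(v)-\Xi(u)$. For $t\ge0$, inequality (1) at $x=0$ and $g=te_u$ gives

$$\mathbb E(t-G_u)^+\le\frac1\kappa\log\big(1+p_u(0)(e^{\kappa t}-1)\big)\le\frac{p_u(0)e^{\kappa t}}\kappa.$$

Sum over $u$. On the left keep only the $n$ neighbors $v^1,\dots,v^n$ of the winner $v$. This gives $nt-\mathbb E\sum_iG_{v^i}\le e^{\kappa t}/\kappa$. At $t=(\log n)/\kappa$ we obtain

$$\kappa\,\mathbb E\sum_iG_{v^i}\ge n\log(n/e).$$

By (2), $\sum_iG_{v^i}=2\Xi_1(v)+4\Xi_2(v)$. Comparing the winner with $-v$ shows that $\Xi_1(v)\ge0$, so this sum is at most $4M$. Now (D.1) gives $4\kappa\Gamma\ge n\log(n/e)$. □

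For Theorem 4, set $J_{ji}:=J_{ij}$ and $\|J\|_1:=\sum_{i<j}|J_{ij}|$. The threshold argument in the next proof is that of the isolation lemma (Mulmuley et al., 1987).

**Lemma D.1 (small coefficients force a high temperature).** *With $\Lambda:=\mathbb E(\|h\|_1+2\|J\|_1)$, one has $\kappa\Lambda\ge n^2/4$.*

*Proof.* We add a random linear score and bound from both sides the chance of a near tie between the two parity classes. Fix $a>0$, draw $f$ uniformly from $[-a,a]^n$ independently of $\Xi$, and put $F(v):=\langle f,v\rangle+\Xi(v)$. Let $\chi(v):=\prod_iv_i$ and

$$Z:=\max_{\chi(v)=1}F(v)-\max_{\chi(v)=-1}F(v).$$

For $\varepsilon>0$,

$$\max(F+\varepsilon\chi)+\max(F-\varepsilon\chi)-2\max F=(2\varepsilon-|Z|)^+.$$

Add the two instances of (1) with $x_v=\langle f,v\rangle$ and $g=\pm\varepsilon\chi$. By Hoeffding's lemma their right sides sum to at most $\kappa\varepsilon^2$. Averaging over $f$,

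$$\mathbb E(2\varepsilon-|Z|)^+\le\kappa\varepsilon^2.\tag{D.2}$$

For the other direction, condition on $\Xi$. Put

$$y_i(v):=h_i+\sum_{j\ne i}J_{ij}v_j,\qquad r_i:=|h_i|+\sum_{j\ne i}|J_{ij}|,$$

so that $|y_i|\le r_i$ and $\mathbb E\sum_ir_i=\Lambda$. Fixing $v_i=1$ or $v_i=-1$ leaves an almost surely unique best assignment of the other variables. Let $E_i$ be the event that these two assignments coincide. Neither assignment depends on $f_i$.

The two problems differ only in that each field $f_j-J_{ij}$ becomes $f_j+J_{ij}$. Make these changes one $j$ at a time. With the other fields fixed, the maximizer switches at a single threshold of field $j$. Step $j$ therefore changes it with probability at most $|J_{ij}|/a$, and $\Pr[E_i]\ge1-r_i/a$.

On $E_i$, let $u$ be the common assignment. Its two extensions have opposite parities, and one of them maximizes $F$. Their scores differ by $2|f_i+y_i(u)|$, which is therefore at least $|Z|$. Hence

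$$U_i:=\mathbb 1_{E_i}\big(2\varepsilon-2|f_i+y_i(u)|\big)^+\le(2\varepsilon-|Z|)^+.$$

If $r_i\le a-\varepsilon$, integrating over $f_i$ gives $\mathbb E_fU_i=\Pr[E_i]\,\varepsilon^2/a$. In all cases, then,

$$\mathbb E_fU_i\ge\frac{\varepsilon^2}a\Big(1-\frac{r_i+\varepsilon}a\Big).$$

If $U_i$ and $U_j$ are both positive for $i\neq j$, the maximizer $v$ of $F$ satisfies $|f_i+y_i(v)|<\varepsilon$ and $|f_j+y_j(v)|<\varepsilon$. By a union bound over $v$, this has probability at most $2^n(\varepsilon/a)^2$. Since every $U_i\le2\varepsilon$, we get $\mathbb E_f\max_iU_i\ge\sum_i\mathbb E_fU_i-O(\varepsilon^3)$, with a constant that depends only on $n$ and $a$.

Average over $\Xi$, compare with (D.2), and let $\varepsilon\downarrow0$. The result is $\kappa\ge n/a-\Lambda/a^2$ for every $a>0$. This forces $\Lambda>0$, and $a=2\Lambda/n$ gives the claim. □

*Proof of Theorem 4.* Evaluating $\Xi$ at $v_i=\operatorname{sign}h_i$ gives $\|h\|_1\le M+\|J\|_1$. By (D.1), $\Lambda\le\Gamma+3\,\mathbb E\|J\|_1$. Lemma D.1 therefore shows that

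$$\mathbb E\|J\|_1\le\beta\Gamma\quad\Longrightarrow\quad\kappa\Gamma\ge\frac{n^2}{4(1+3\beta)}.\tag{D.3}$$

In each case we find $\beta$ and substitute it in (D.3).

(a) The edges of a graph of maximum degree $d$ split into $d+1$ matchings (Vizing, 1964). For one matching, draw $v$ uniformly subject to $v_iv_j=\operatorname{sign}J_{ij}$ on its edges. All other nonconstant terms have mean zero, so the total absolute weight of the matching is at most $M$. Hence $\beta=d+1$ works.

For the upper bound, return to $\{0,1\}$ coordinates and split the variables into $\lceil n/(d+1)\rceil$ blocks of size at most $d+1$. Put an independent copy of the noise of Theorem 2 on each block. Distinct actions differ in some block, so the certificates of the blocks together form a parity certificate. Its cost is $O(n\log(d+2)/(d+1))$. Theorem 1 also gives $\Gamma=O(n\log^2(d+2))$, and the bound on the price follows.

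(b) Charging each edge to its later endpoint gives $\|J\|_1\le d\sum_i\max_j|J_{ij}|$. Greedy coloring splits the vertices into $d+1$ independent sets. For one such set $I$, draw the variables outside $I$ uniformly, and set $v_i=\operatorname{sign}y_i(v)$ for $i\in I$. The mean of $\Xi-c$ is

$$\sum_{i\in I}\mathbb E_v|y_i(v)|\ge\sum_{i\in I}\max_j|J_{ij}|,$$

because $\mathbb E_v[y_i(v)v_j]=J_{ij}$ for $j\notin I$. This mean is at most $M$. Hence $\beta=d(d+1)$ works.

(c) The average of $\Xi-c$ over the two constant assignments is $\|J\|_1$. Hence $\beta=1$ works.

(d) Averaging $\Xi$ over $v$ and $-v$ gives $\max\Xi_2\le M$. By the symmetry of $J$ and (D.1), $\mathbb E(\max\Xi_2-\min\Xi_2)\le2\Gamma$.

Choose a set $I$ whose cut carries at least half of $\|J\|_1$. Draw the variables outside $I$ uniformly, and set $v_i=\operatorname{sign}\sum_{j\notin I}J_{ij}v_j$ for $i\in I$. Let $v'$ be $v$ with all of $I$ flipped. Khintchine's inequality for uniform signs states that $\mathbb E|\sum_jt_jv_j|\ge\|t\|_2/\sqrt2$ (Szarek, 1976). Together with the Cauchy–Schwarz inequality, it gives

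$$\mathbb E_v[\Xi_2(v)-\Xi_2(v')]=2\sum_{i\in I}\mathbb E_v\Big|\sum_{j\notin I}J_{ij}v_j\Big|\ge\sqrt{\frac2n}\sum_{i\in I,\ j\notin I}|J_{ij}|\ge\frac{\|J\|_1}{\sqrt{2n}}.$$

Thus $\mathbb E\|J\|_1\le2\sqrt{2n}\,\Gamma$, and $\beta=3\sqrt n$ works. □
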